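# Linear Speedup of the Linear Minimization Oracle in Decentralized Projection-free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods access a constraint set through a linear minimization oracle (LMO). In decentralized Frank-Wolfe methods such as `DVRGTFW`, all $m$ agents solve nearly the same linear problem, so adding agents does not reduce the time spent in this oracle. For convex problems with $n$ components per agent, `DVRGTFW` uses $\tilde{\mathcal O}(\sqrt{mn}+\kappa)$ rounds of LMO calls, where $\kappa=LD^2/\varepsilon$. We give an algorithm that uses
$$\tilde{\mathcal O}\big(\kappa/m+\sqrt\kappa+(w^2\kappa)^{1/3}\big)$$
rounds, where $wD$ bounds the Gaussian width of the constraint set. The same algorithm makes $\mathcal O(n+n^{3/4}m^{-1/4}\sqrt\kappa)$ incremental first-order oracle (IFO) calls per agent and uses $\tilde{\mathcal O}(\sqrt{w\kappa/(1-\lambda_2(W))})$ communication rounds. We also prove that every randomized algorithm needs $\tilde\Omega(\kappa/m+\min\{\kappa,(w^2\kappa)^{1/3}\})$ LMO rounds. The optimal number of LMO rounds is thus determined up to logarithmic factors whenever $m\le\sqrt\kappa$ or $w\ge\kappa^{1/4}$.

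## 1 Introduction

We consider $m$ agents on a connected network who jointly solve
$$\min_{x\in\mathcal X}f(x)=\frac1m\sum_{i=1}^mf_i(x),\qquad f_i(x)=\frac1n\sum_{j=1}^nf_{i,j}(x).\tag{1}$$
The function $f$ is convex, but its components need not be. The components are $L$-smooth on average. The compact convex set $\mathcal X\subset\mathbb R^d$ has diameter at most $D$ and is available through an LMO.

The method `DVRGTFW` (Anonymous, Theorem 1) solves (1) with leading error term $LD^2/Q$ after $Q$ LMO calls per agent. A single machine attains the same term. This suggests asking whether $m$ simultaneous calls can do the work of $m$ successive ones. Letting the agents take turns would lower the count per agent but save no time. We therefore count *LMO rounds*, in each of which every agent makes at most one call.

Dubois-Taine et al. (2022) obtained such a speedup in a centralized parallel setting. Their guarantee depends polynomially on $d$ and uses a full gradient in every round. We obtain a smaller bound that depends on the Gaussian width instead of the dimension, and we combine it with accelerated variance reduction.

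**Table 1:** Costs in the convex case, up to logarithmic factors, for $1\le w\le\kappa$. Here $\chi=1/(1-\lambda_2(W))$ and $Q_0=\kappa/m+d^{1/4}\sqrt{w\kappa}$.

| Method | IFO per agent | LMO rounds | Communication |
|---|---|---|---|
| CGS (Lan & Zhou, 2016)¹ | $n\sqrt\kappa$ | $\kappa$ | $\sqrt{\chi\kappa}$ |
| PFW (Dubois-Taine et al., 2022)¹ | $nQ_0$ | $Q_0$ | $\sqrt\chi\,Q_0$ |
| `DVRGTFW` (Anonymous) | $n+\sqrt{n/m}\,\kappa$ | $\sqrt{mn}+\kappa$ | $\sqrt\chi(\sqrt{mn}+\kappa)$ |
| `DPPFW` (Theorem 1) | $n+n^{3/4}m^{-1/4}\sqrt\kappa$ | $\kappa/m+\sqrt\kappa+(w^2\kappa)^{1/3}$ | $\sqrt{\chi w\kappa}$ |
| Lower bound (Theorem 2) | | $\kappa/m+(w^2\kappa)^{1/3}$ | |

¹ Centralized methods, run with the network sums of Lemma 1. The PFW row is their Theorem 3 with Gaussian perturbations.

Our contributions are the following.

- **Linear speedup in LMO rounds.** The error term $LD^2/Q$ is replaced by $\tilde{\mathcal O}\big(LD^2(\frac1{mQ}+\frac1{Q^2}+\frac{w^2}{Q^3})\big)$. The IFO and communication bounds of `DVRGTFW` improve at the same time. All gradients are evaluated in $\mathcal X$, and all agents return the same feasible point.
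- **A lower bound for randomized algorithms.** The term $\kappa/m$ and the term $\min\{\kappa,(w^2\kappa)^{1/3}\}$ are both necessary up to logarithms, even with free gradients and free communication.

## 2 Related Work

**Decentralized Frank-Wolfe.** Wai et al. (2017) combine Frank-Wolfe steps with gradient tracking. Jiang et al. (2022) and Anonymous add variance reduction. Nguyen et al. (2024) use the conditional gradient sliding of Lan & Zhou (2016). The LMO bounds of these methods do not decrease with $m$.

**Variance Reduction.** For a convex average of $N$ non-convex functions, the IFO order $N+N^{3/4}\sqrt\kappa$ is known for methods with projections (Allen-Zhu, 2018; see Zhou & Gu, 2019, for lower bounds). Liu & Low (2024) give a decentralized proximal method for this class. Our outer loop combines the estimator of Johnson & Zhang (2013), the dual averaging of Nesterov (2005), and nested acceleration in the manner of Lin et al. (2015) and Lan & Ouyang (2022).

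**Perturbation and Parallel Queries.** A randomly perturbed LMO computes a regularized solution in expectation (Abernethy et al., 2014). Hazan & Minasyan (2020), Suggala & Netrapalli (2020) and Dubois-Taine et al. (2022) use this fact in projection-free methods. The last of these is the closest work to ours.

In parallel non-smooth optimization, acceleration by random smoothing is due to Duchi et al. (2012). Bubeck et al. (2019) and Carmon et al. (2023) reuse Gaussian samples at nearby points and obtain depth proportional to $d^{1/3}$. We borrow this reuse and implement it by forecasting and rejection sampling, in the spirit of speculative sampling (Leviathan et al., 2023). The additional step in our analysis is to bound the total cost of failed forecasts by the Lyapunov function of the outer loop.

**Lower Bounds.** The simplex gives the sequential bound $\Omega(\kappa)$ (Jaggi, 2013; Lan, 2013). Pokutta (2026) proves bounds of this order for randomized methods. Our parallel bound adapts the construction of Nemirovski (1994) to support functions; see also Diakonikolas & Guzmán (2019).

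## 3 Notation and Assumptions

Norms are Euclidean, $N=mn$, and $x^*$ solves (1). We assume $\kappa=LD^2/\varepsilon\ge1$. A tilde hides powers of $\ln(em\kappa)$. Let $\sigma(y)=\max_{x\in\mathcal X}\langle y,x\rangle$, and let $\mathrm{LMO}(y)$ be a measurable choice of maximizer. It is obtained by one linear minimization with cost $-y$.

**Assumption 1.** *The function $f$ is convex on $\mathcal X$.*

**Assumption 2.** *For every agent $i$ and all $x,y\in\mathcal X$,*
$$\frac1n\sum_{j=1}^n\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 3.** *The set $\mathcal X$ is compact and convex with diameter at most $D$. The agents share a point $x_0\in\mathcal X$.*

**Assumption 4.** *The network is a fixed undirected graph. It supports a symmetric doubly stochastic matrix $W$ whose second singular value satisfies $\lambda_2(W)<1$.*

These are the assumptions of `DVRGTFW`, with the symmetry needed for accelerated gossip made explicit. By Jensen's inequality, $f$ is $L$-smooth on $\mathcal X$. For the upper bound we translate so that $x_0=0$.

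The algorithm also takes a number $w\ge1$ such that
$$\mathbb E\,\sigma(\xi)\le wD,\qquad \xi\sim\mathcal N(0,I_d).\tag{2}$$
This places no restriction on $\mathcal X$, since $w=\sqrt d$ is always valid. For a polytope with $v\ge2$ vertices one may take $w=\sqrt{2\ln v}$. For a nuclear-norm ball of $d_1\times d_2$ matrices one may take $w=(\sqrt{d_1}+\sqrt{d_2})/2$.

An IFO call returns one component gradient. In a communication round, each agent sends $\mathcal O(1)$ vectors to each neighbor. In an LMO round, each agent makes at most one LMO call, and all queries of the round are fixed before any is answered.

## 4 Method

We call the method Decentralized Prefetched Perturbed Frank-Wolfe (`DPPFW`). Sums over agents are computed exactly along a spanning tree (Lemma 1), so all agents hold the same iterates.

Put $\alpha=D/w$ and define
$$\Phi(y)=\mathbb E\,\sigma(y+\alpha\xi),\qquad \psi=\Phi^*+\tfrac12\|\cdot\|^2,\qquad P=\nabla\psi^*,$$
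where a star denotes the convex conjugate. The map $P$ is a smoothed projection onto $\mathcal X$. Algorithm 1 is a dual averaging method with regularizer $\psi$. In this form the bias due to smoothing is paid only once, although $P$ is approximated many times. We use the weights
$$\gamma_k=\frac2{k+1},\qquad \mu_k=\frac{2k}{T(T+1)},\qquad M_k=\sum_{l\le k}\mu_l .$$

**Algorithm 1** `DPPFW`

Set $x_0=p_0=\theta_0=0$. For $s=1,\dots,S$:

1. Write $X_s(p)=(1-\gamma_s)x_{s-1}+\gamma_sp$. Set $\tilde x=X_s(p_0)$ and $\bar p_0=p_0$. Compute $\nabla f(\tilde x)$.
2. For $k=1,\dots,T$, let $I_k$ contain each pair $(i,j)$ independently with probability $\pi$, and set
$$\begin{aligned}
q_k&=(1-\gamma_k)\bar p_{k-1}+\gamma_kp_{k-1},\\
g_k&=\nabla f(\tilde x)+\frac1{N\pi}\sum_{(i,j)\in I_k}\big(\nabla f_{i,j}(X_s(q_k))-\nabla f_{i,j}(\tilde x)\big),\\
\theta_k&=\theta_0-\frac{\eta s}{1+M_k}\sum_{l\le k}\mu_lg_l,\\
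p_k&=\mathrm{Mirror}(\theta_k,p_{k-1}),\qquad \bar p_k=(1-\gamma_k)\bar p_{k-1}+\gamma_kp_k .
\end{aligned}$$
3. Set $x_s=X_s(\bar p_T)$ and $(\theta_0,p_0)\leftarrow(\theta_T,p_T)$.

Return $x_S$.

The subroutine Mirror approximates $P(\theta)$ by minimizing $\Psi_\theta(y)=\Phi(y)+\frac12\|y-\theta\|^2$. Its $J$ steps are divided into blocks of length $H$. Let $t^\circ$ be the largest multiple of $H$ smaller than $t$. Put $A_t=A(1-\tau)^{J-t}$ and $a_t=\tau A_t=A_t-A_{t-1}$.

**Algorithm 2** $\mathrm{Mirror}(\theta,p^-)$

Set $z_0=\bar z_0=\theta-p^-$. For $t=1,\dots,J$:
$$\begin{aligned}
y_t&=(1-\tau)\bar z_{t-1}+\tau z_{t-1},\qquad v_t=\mathrm{Sample}(t),\\
z_t&=z_{t^\circ}-\frac H{H+t-t^\circ}\sum_{l=t^\circ+1}^ta_l(v_l+y_l-\theta),\\
\bar z_t&=(1-\tau)\bar z_{t-1}+\tau z_t .
\end{aligned}$$
Return $p=\sum_ta_tv_t\big/\sum_ta_t$.

The vector $v_t$ should be the mean of $B$ independent copies of $\mathrm{LMO}(y_t+\alpha\xi)$. Computing it on demand would cost at least one LMO round per step. However, the update pulls $z_t$ toward $z_{t^\circ}$, so the points $y_t$ of a block can be forecast and their LMO calls made in advance. Each step has $B$ *slots*, one per copy. The $HB$ slots of a block are divided evenly among the agents. Let $\varphi_y$ denote the density of $\mathcal N(y,\alpha^2I)$.

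**Algorithm 3** $\mathrm{Sample}(t)$

1. If $t=t^\circ+1$, or if the current forecast $\hat y_t$ satisfies $\|y_t-\hat y_t\|>\rho$, perform a *prefetch*:
   - For $t\le l\le t^\circ+H$, set $\hat y_l=z_{t^\circ}+(1-\tau)^{l-t}(y_t-z_{t^\circ})$.
   - For each slot of each such step $l$, its owner discards any old candidates, draws $\lceil5\Lambda\rceil$ independent candidates from $\varphi_{\hat y_l}$, and stores them with their LMO answers.
2. Let $\varrho=\int(\varphi_{y_t}-e\varphi_{\hat y_t})_+$. Independently for each slot of step $t$, its owner selects a point:
   - With probability $\varrho$, draw it from the density $(\varphi_{y_t}-e\varphi_{\hat y_t})_+/\varrho$.
   - Otherwise scan the stored candidates, followed by fresh draws from $\varphi_{\hat y_t}$. Accept a candidate $c$ with probability $\min\{1,\varphi_{y_t}(c)/(e\varphi_{\hat y_t}(c))\}$, and select the first one accepted.
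3. Call the LMO at any selected point that has no stored answer. Return the mean of the $B$ answers.

**Remark 1.** The density ratio depends only on the coordinate along $y_t-\hat y_t$, so step 2 reduces to one-dimensional sampling. Each agent stores $\mathcal O(\Lambda\lceil HB/m\rceil)$ vectors. The output of Mirror is a convex combination of LMO answers, so Algorithm 1 evaluates gradients only in $\mathcal X$.

## 5 Convergence analysis

### 5.1 Upper bound

**Theorem 1.** *Suppose that Assumptions 1–4 and (2) hold with $1\le w\le\kappa$. Run `DPPFW` with*
$$T=\min\{\lceil N^{1/4}\rceil,\lceil\sqrt\kappa\rceil\},\quad S=\Big\lceil\frac{46\sqrt\kappa}T\Big\rceil,\quad K=ST,\quad \eta=\frac{T(T+1)}{128L},\quad \pi=\min\Big\{1,\frac{T^3}N\Big\},$$
$$A=1000,\quad \tau=\frac1{\sqrt{8Aw}},\quad B=\lceil\tau A^2K\rceil,\quad \Lambda=\ln(e\kappa),\quad \rho=\frac\alpha{\sqrt{8\Lambda}},$$
$$\beta=\min\{1,(\sqrt\kappa/w^2)^{1/3}\},\quad H=\lceil\beta/\tau\rceil,\quad J=H\lceil\beta^{-1}\ln(Aw)\rceil .$$
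*Then all agents return the same point $x_S\in\mathcal X$, and*
$$\mathbb E[f(x_S)-f(x^*)]\le\frac{2048LD^2}{K^2}\le\varepsilon .$$
*In expectation, the method uses*
$$\mathcal O\Big(\Big(\frac\kappa m+\sqrt\kappa+(w^2\kappa)^{1/3}\Big)\ln^2(e\kappa)\Big)\quad\textit{LMO rounds,}$$
$$\mathcal O\big(n+n^{3/4}m^{-1/4}\sqrt\kappa\big)\quad\textit{IFO calls per agent, and}$$
$$\mathcal O\big(\sqrt{\chi w\kappa}\,\ln(2w)\ln(2m)\big)\quad\textit{communication rounds.}$$

The proof is in Appendix C. For very wide sets, Mirror can be replaced by ordinary Frank-Wolfe steps.

**Corollary 1.** *For every $w\ge1$, expected error $\varepsilon$ is attainable with the IFO bound of Theorem 1, with $\tilde{\mathcal O}(\sqrt{\chi\kappa\min\{w,\kappa\}})$ communication rounds, and with*
$$\tilde{\mathcal O}\Big(\frac\kappa m+\sqrt\kappa+\min\{\kappa,(w^2\kappa)^{1/3}\}\Big)\quad\textit{LMO rounds.}$$

**Remark 2.** Up to logarithms, none of these bounds exceeds its counterpart for `DVRGTFW`. For the IFO bound, note that $n^{3/4}m^{-1/4}\sqrt\kappa$ is the geometric mean of $n$ and $\sqrt{n/m}\,\kappa$. On an $\ell_1$ ball, the costs are $\kappa/m+\sqrt\kappa$ LMO rounds and $\sqrt{\chi\kappa}$ communication rounds, up to logarithms in $m$, $\kappa$ and $d$. On an arbitrary set, the term $\sqrt{d\kappa}$ of PFW becomes $\sqrt\kappa+(d\kappa)^{1/3}$. Compared with sequential sliding, the speedup costs a factor $\tilde{\mathcal O}(\sqrt w)$ in communication.

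### 5.2 Lower bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $m,n,L,D$, $w\ge1$ and $\varepsilon\le LD^2$, and put $\Lambda'=\ln(em\kappa)$. Consider a randomized algorithm with unlimited communication and full knowledge of the components, which accesses $\mathcal X$ through $x_0$ and the LMO. Suppose that on every instance satisfying Assumptions 1–3 and (2), in every dimension, it returns a feasible point with expected error at most $\varepsilon$ and uses at most $Q$ LMO rounds in expectation, where $Q\ge1$ is an integer. Then*
$$Q\ge c\left(\frac\kappa m\min\Big\{1,\frac{w^2}{\Lambda'}\Big\}+\min\Big\{\kappa,\Big(\frac{w^2\kappa}{\Lambda'}\Big)^{1/3}\Big\}\right).$$

The proof is in Appendix D.

**Remark 3.** If $m\le\sqrt\kappa$ or $w\ge\kappa^{1/4}$, the term $\sqrt\kappa$ in Corollary 1 is dominated, and the two bounds agree up to logarithms. When both conditions fail, a gap remains. The lower bound concerns sets of a given width in unrestricted dimension. We do not claim optimality for fixed $d$, or that the factor $\sqrt w$ in communication is necessary.

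## 6 Conclusion

For convex problems, the agents of a network can share the linear minimization work and obtain a linear speedup. The Gaussian width of the constraint set limits how far this speedup extends. The speedup is compatible with accelerated variance reduction, and it improves all three costs in the convex theorem for `DVRGTFW`. Our results are theoretical, and the constants are not optimized. Non-convex objectives and changing networks are not treated.

## References

J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

Z. Allen-Zhu. Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

Anonymous. A computation and communication efficient projection-free algorithm for decentralized constrained optimization. Manuscript under review.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

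S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

B. Dubois-Taine, F. Bach, Q. Berthet, A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. *NeurIPS*, 2022.

J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

E. Hazan, E. Minasyan. Faster projection-free online learning. *COLT*, 2020.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

X. Jiang, X. Zeng, L. Xie, J. Sun, J. Chen. Distributed stochastic projection-free solver for constrained optimization. arXiv:2204.10605, 2022.

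R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.

G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.

Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

Z. Liu, B. K. H. Low. Decentralized sum-of-nonconvex optimization. *AAAI*, 2024.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

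H. H. Nguyen, Y. Li, T. Zhao. Stochastic constrained decentralized optimization for machine learning with fewer data oracles: a gradient sliding approach. arXiv:2404.02511, 2024.

S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

A. Suggala, P. Netrapalli. Follow the perturbed leader: Optimism and fast parallel algorithms for smooth minimax games. *NeurIPS*, 2020.

H.-T. Wai, J. Lafond, A. Scaglione, E. Moulines. Decentralized Frank-Wolfe algorithm for convex and nonconvex problems. *IEEE Trans. Autom. Control*, 2017.

D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## A Technical Lemmas

Lemmas 1–3 are standard. We include their short proofs.

**Lemma 1.** *The sum of one vector per agent can be delivered exactly to all agents in $\mathcal O(\sqrt\chi\ln(2m))$ communication rounds.*

*Proof.* Build a breadth-first tree from agent 1, add the vectors toward the root, and broadcast the result. The number of rounds is proportional to the graph diameter.

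Let $\lambda=\lambda_2(W)$. If $\lambda=0$, the graph is complete. Otherwise the Chebyshev polynomial $\mathcal T_t$ gives
$$\Big\|\frac{\mathcal T_t(W/\lambda)}{\mathcal T_t(1/\lambda)}-\frac{\mathbf 1\mathbf 1^\top}m\Big\|_2\le\frac1{\mathcal T_t(1/\lambda)}\le2(1+\sqrt{1-\lambda})^{-t}.$$
Once the right side is below $1/m$, a polynomial of degree $t$ in $W$ has only positive entries. The diameter is then at most $t$. ∎

For a closed, proper, 1-strongly convex function $\psi$, define
$$V(u,\theta)=\psi(u)+\psi^*(\theta)-\langle\theta,u\rangle .$$
The function $V(\cdot,\theta)$ is 1-strongly convex and attains its minimum $0$ at $P(\theta)=\nabla\psi^*(\theta)$. Hence
$$V(u,\theta)\ge\tfrac12\|u-P(\theta)\|^2.\tag{3}$$

**Lemma 2.** *The functions of Section 4 have the following properties.*

1. *$\nabla\Phi(y)=\mathbb E\,\mathrm{LMO}(y+\alpha\xi)\in\mathcal X$, and $\Psi_\theta$ is convex and $2w$-smooth.*
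2. *$\operatorname{dom}\psi=\mathcal X$, and $V(u,0)\le\frac32D^2$ for $u\in\mathcal X$.*
3. *The minimum of $\Psi_\theta$ is $\psi^*(\theta)$, attained at $\theta-P(\theta)$.*

*Proof.* The function $\sigma$ is convex and Lipschitz, with gradient $\mathrm{LMO}(y)$ almost everywhere. This gives the formula for $\nabla\Phi$. For a unit vector $a$, the values $\langle a,\mathrm{LMO}(\cdot)\rangle$ lie in an interval of length $D$. By Pinsker's inequality, the total variation distance between $\varphi_y$ and $\varphi_{y'}$ is at most $\|y-y'\|/(2\alpha)$. Thus $\nabla\Phi$ is $w/2$-Lipschitz, and $1+w/2\le2w$.

Jensen's inequality, subadditivity of $\sigma$ and (2) give $\sigma\le\Phi\le\sigma+D^2$. Therefore $-D^2\le\Phi^*\le0$ on $\mathcal X$, and $\Phi^*=+\infty$ elsewhere. Since $V(u,0)=\psi(u)-\min\psi$ and $\|u\|\le D$, part 2 follows.

Finally, $\psi^*$ is the Moreau envelope of $\Phi$, and its gradient at $\theta$ is $\theta-\arg\min\Psi_\theta$. ∎

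**Lemma 3.** *Let $h$ be convex and $\ell$-smooth on a convex set containing $x,p,p'$. For $\gamma\in[0,1]$, put $y=(1-\gamma)x+\gamma p$ and $x'=(1-\gamma)x+\gamma p'$. Then*
$$h(x')\le(1-\gamma)h(x)+\gamma\big[h(y)+\langle\nabla h(y),p'-y\rangle\big]+\frac{\ell\gamma^2}2\|p'-p\|^2.$$

*Proof.* Apply the smoothness inequality at $y$, with $x'-y=\gamma(p'-p)$. Split its affine part between $x$ and $p'$, and bound the part at $x$ by convexity. ∎

**Lemma 4.** *Let $\psi$ be closed, proper and 1-strongly convex. Let $\mu_1,\dots,\mu_T\ge0$ be any weights with sum one, and put $b_k=1+\sum_{l\le k}\mu_l$. For vectors $\theta_0,d_1,\dots,d_T$, put $\theta_k=\theta_0-b_k^{-1}\sum_{l\le k}d_l$. Then, for all $u,p_1,\dots,p_T\in\operatorname{dom}\psi$,*
$$\begin{aligned}\sum_k\langle d_k,p_k-u\rangle\le{}&2V(u,\theta_0)-2V(u,\theta_T)+2\sum_kV(p_k,\theta_k)\\&-\frac12\sum_k\Big(\|p_k-P(\theta_{k-1})\|^2+\mu_k\|p_k-P(\theta_0)\|^2\Big).\end{aligned}$$

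*Proof.* Put $G_k(u)=b_kV(u,\theta_k)-b_{k-1}V(u,\theta_{k-1})-\mu_kV(u,\theta_0)$. We have $b_k=b_{k-1}+\mu_k$ and $b_k\theta_k=b_{k-1}\theta_{k-1}+\mu_k\theta_0-d_k$. So $G_k(u)$ equals $\langle d_k,u\rangle$ plus a constant, and the left side equals $\sum_kG_k(p_k)-\sum_kG_k(u)$.

The second sum telescopes to $2V(u,\theta_T)-2V(u,\theta_0)$. In the first sum, use $1\le b_k\le2$ and (3). ∎

## B Lemmas on the Algorithm

Throughout this section, $\delta=D^2/K$.

**Lemma 5.** *Conditionally on the preceding iterates, the $B$ points selected by $\mathrm{Sample}(t)$ are independent with law $\mathcal N(y_t,\alpha^2I)$. Each lacks a stored answer with probability at most $1/\kappa$.*

*Proof.* No earlier iterate or forecast depends on the candidates currently stored for step $t$. Conditionally, these candidates are therefore independent with density $\varphi_{\hat y_t}$. The first accepted candidate has density $\min\{\varphi_{y_t},e\varphi_{\hat y_t}\}/(1-\varrho)$. Mixing the two branches of step 2 gives exactly $\varphi_{y_t}$.

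After step 1, the number $a=\|y_t-\hat y_t\|/\alpha$ satisfies $a\le(8\Lambda)^{-1/2}\le1$. Under $\varphi_{y_t}$, the variable $\ln(\varphi_{y_t}/\varphi_{\hat y_t})$ has law $\mathcal N(a^2/2,a^2)$. The number $\varrho$ is at most the probability that this variable exceeds $1$. Hence $\varrho\le\exp(-1/(8a^2))\le e^{-\Lambda}$, with $\varrho=0$ if $a=0$.

Each candidate is accepted with probability $(1-\varrho)/e\ge1/5$. So all stored candidates are rejected with probability at most $e^{-\Lambda}$. Finally, $2e^{-\Lambda}\le1/\kappa$. ∎

For a call $\mathrm{Mirror}(\theta,p^-)$, define
$$r=\|p^--P(\theta)\|,\qquad \tilde p=\frac{\sum_ta_t\nabla\Phi(y_t)}{\sum_ta_t},\qquad Z=\frac1H\sum_{t=1}^J\|z_t-z_{t^\circ}\|^2.$$
The point $\tilde p$ is used only in the analysis.

**Lemma 6.** *We have $p,\tilde p\in\mathcal X$. Conditionally on the history before the call,*
$$\mathbb E[p-\tilde p]=0,\qquad \mathbb E\|p-\tilde p\|^2\le\delta,\qquad \mathbb E\,V(\tilde p,\theta)\le\frac{r^2+\delta}{300},\tag{4}$$
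*and $\mathbb EZ\le6r^2+3\delta$.*

*Proof.* Feasibility follows from convexity of $\mathcal X$. Write $\Psi=\Psi_\theta$ and $y^*=\theta-P(\theta)$, so that $\|z_0-y^*\|=r$. Since $\tau J\ge\ln(Aw)$, we have $A_0\le1/w$. Hence $\bar A:=\sum_ta_t\ge999$, and smoothness gives $A_0(\Psi(z_0)-\Psi(y^*))\le r^2$.

Put $\zeta_t=v_t-\nabla\Phi(y_t)$ and $\Sigma=\sum_ta_t\zeta_t$. By Lemmas 2 and 5, the $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le D^2/B$. Therefore
$$\mathbb E\|\Sigma\|^2=\sum_ta_t^2\,\mathbb E\|\zeta_t\|^2\le\tau A^2D^2/B\le\delta .$$
As $p-\tilde p=\Sigma/\bar A$, the first two claims of (4) follow.

Let $\lambda_t(u)=\Psi(y_t)+\langle\nabla\Psi(y_t),u-y_t\rangle$. Apply Lemma 3 with $\ell=2w$ and $\gamma=\tau$, multiply by $A_t$, and sum. Since $w\tau^2A_t\le1/8$, for every $u$ we obtain
$$\sum_ta_t\big(\Psi(y^*)-\lambda_t(u)\big)\le r^2+\sum_ta_t\langle\nabla\Psi(y_t),z_t-u\rangle+\frac18\sum_t\|z_t-z_{t-1}\|^2.$$
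Next apply Lemma 4 to each block, with regularizer $\frac12\|\cdot\|^2$, weights $1/H$, and both sequences equal to $z_t$. Summing over the blocks gives
$$\sum_ta_t\langle\nabla\Psi(y_t)+\zeta_t,z_t-u\rangle\le\|u-z_0\|^2-\frac12\sum_t\|z_t-z_{t-1}\|^2-\frac Z2 .$$
Young's inequality gives
$$-a_t\langle\zeta_t,z_t-u\rangle\le a_t^2\|\zeta_t\|^2+\tfrac14\|z_t-z_{t-1}\|^2-a_t\langle\zeta_t,z_{t-1}-y^*\rangle+a_t\langle\zeta_t,u-y^*\rangle .$$
Combining the three inequalities yields
$$\sum_ta_t\big(\Psi(y^*)-\lambda_t(u)\big)+\frac Z2\le r^2+\|u-z_0\|^2+\langle\Sigma,u-y^*\rangle+\Xi,\tag{5}$$
where $\Xi=\sum_t\big(a_t^2\|\zeta_t\|^2-a_t\langle\zeta_t,z_{t-1}-y^*\rangle\big)$ satisfies $\mathbb E\,\Xi\le\delta$.

Inequality (5) holds for all $u$ on every sample path, so we may take $u=\theta-\tilde p$. Convexity of the quadratic part of $\Psi$ and Fenchel's equality give
$$\lambda_t(u)\le\langle\nabla\Phi(y_t),u\rangle-\Phi^*(\nabla\Phi(y_t))+\tfrac12\|\tilde p\|^2.$$
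By convexity of $\Phi^*$, the weighted mean of the right side is at most $\langle\tilde p,\theta\rangle-\psi(\tilde p)$. Since $\Psi(y^*)=\psi^*(\theta)$, the sum on the left of (5) is at least $\bar AV$, where $V=V(\tilde p,\theta)$.

By (3), $\|u-y^*\|^2=\|\tilde p-P(\theta)\|^2\le2V$. Thus $\|u-z_0\|^2\le4V+2r^2$ and $\langle\Sigma,u-y^*\rangle\le V+\frac12\|\Sigma\|^2$. Taking expectations in (5) gives
$$994\,\mathbb EV+\tfrac12\mathbb EZ\le3r^2+\tfrac32\delta,$$
which proves the remaining claims. ∎

**Lemma 7.** *A call to Mirror performs at most $2J/H+9\tau^2H^2Z/(4\rho^2)$ prefetches.*

*Proof.* Since $\bar z_t=y_t+\tau(z_t-z_{t-1})$, we have
$$y_{t+1}-z_{t^\circ}=(1-\tau)(y_t-z_{t^\circ})+\Delta_t,\qquad \Delta_t=\tau(1-\tau)(z_t-z_{t-1})+\tau(z_t-z_{t^\circ}).$$
Within a block, the forecasts satisfy the same recursion without $\Delta_t$. A forecast made at step $t$ therefore has error at most $\sum_{t\le l'<l}\|\Delta_{l'}\|$ at step $l$.

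It follows that between two consecutive prefetches of a block, the norms $\|\Delta_t\|$ add up to more than $\rho$. The number of prefetches is thus at most $J/H+\rho^{-1}\sum_t\|\Delta_t\|$. By the triangle, Cauchy–Schwarz and Young inequalities,
$$\frac1\rho\sum_t\|\Delta_t\|\le\frac{3\tau}\rho\sum_t\|z_t-z_{t^\circ}\|\le\frac{3\tau}\rho\sqrt{JHZ}\le\frac JH+\frac{9\tau^2H^2Z}{4\rho^2}.\qquad∎$$

The next lemma bounds both the final error and the sum of the squared distances $r^2$. The second bound controls the number of prefetches.

**Lemma 8.** *Let $\psi$ be closed and 1-strongly convex with domain $\mathcal X$, and suppose that $V(\cdot,0)\le\frac32D^2$ on $\mathcal X$. Suppose that each call to Mirror satisfies (4) with $p,\tilde p\in\mathcal X$. Then*
$$\mathbb E[f(x_S)-f(x^*)]\le\frac{2048LD^2}{K^2},\qquad \mathsf R:=\sum_{\text{calls}}\mathbb E\,r^2\le340D^2.$$

*Proof.* **One epoch.** Fix $s$. Put $C_s=\eta s(s+1)/2$ and $h(p)=C_sf(X_s(p))$. The function $h$ is convex and $\ell$-smooth on $\mathcal X$ with $\ell=T(T+1)/64$, because $C_s\gamma_s^2\le2\eta$.

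Put $\zeta_k=\eta sg_k-\nabla h(q_k)$. Since $C_s\gamma_s=\eta s$, this vector has conditional mean zero. By Assumption 2, the conditional variance of $g_k$ is at most $\frac{1-\pi}{N\pi}L^2\|X_s(q_k)-\tilde x\|^2$, and $\frac{1-\pi}{N\pi}\le T^{-3}$. Hence
$$\mathbb E\|\zeta_k\|^2\le\ell^2T^{-3}\,\mathbb E\|q_k-p_0\|^2 .$$

Define
$$F_s=\sum_k\|p_k-p_{k-1}\|^2,\qquad Y_s=\sum_k\mu_k\|p_k-p_0\|^2.$$
We have $M_kq_k=\sum_{l<k}\mu_lp_l+\mu_kp_{k-1}$, and $\mu_k\le2\mu_{k-1}$ for $k\ge2$. Convexity of the squared norm gives $\|q_k-p_0\|^2\le3Y_s/M_k$. Also $\mu_k^2/M_k=M_k\gamma_k^2\le4/(T(T+1))$. Therefore
$$8\sum_k\mu_k^2\,\mathbb E\|\zeta_k\|^2\le\frac{96\ell^2}{T^3(T+1)}\,\mathbb EY_s\le\frac{\mathbb EY_s}{16}.\tag{6}$$

Apply Lemma 3 to $h$, multiply by $M_k$, sum over $k$, and use convexity at $x^*$. This gives
$$h(\bar p_T)\le h(x^*)+\sum_k\mu_k\langle\nabla h(q_k),p_k-x^*\rangle+\frac{F_s}{32}.$$
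The sampling noise satisfies
$$-\mu_k\mathbb E\langle\zeta_k,p_k-x^*\rangle=-\mu_k\mathbb E\langle\zeta_k,p_k-p_{k-1}\rangle\le8\mu_k^2\,\mathbb E\|\zeta_k\|^2+\tfrac1{32}\mathbb E\|p_k-p_{k-1}\|^2.$$
Since $g_k$ is determined before the call that produces $p_k$, (4) gives $\mathbb E\langle g_k,p_k-\tilde p_k\rangle=0$. Moreover, $h(\bar p_T)=C_sf(x_s)$ and $h(x^*)\le C_{s-1}f(x_{s-1})+\eta sf(x^*)$. Write $\Gamma_s=C_s\,\mathbb E[f(x_s)-f(x^*)]$. Together with (6), these facts give
$$\Gamma_s\le\Gamma_{s-1}+\mathbb E\sum_k\langle\eta s\mu_kg_k,\tilde p_k-x^*\rangle+\frac{\mathbb E[F_s+Y_s]}{16}.\tag{7}$$

**All epochs.** Put
$$\mathsf F=\sum_s\mathbb E[F_s+Y_s],\qquad \mathsf V=\sum_{s}\sum_{k=1}^T\mathbb E\,V(\tilde p_k,\theta_k),$$
$$\mathsf E=\|P(0)\|^2+\sum_{s}\sum_{k=1}^T\mathbb E\|p_k-P(\theta_k)\|^2 .$$
These quantities are finite because all iterates are bounded. By (3) and (4),
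$$\mathsf E\le D^2+2K\delta+4\mathsf V=3D^2+4\mathsf V.$$

We bound the sum in (7) by Lemma 4, applied to the points $\tilde p_k$. For $l\in\{0,k-1\}$, its negative terms satisfy
$$\tfrac12\mathbb E\|\tilde p_k-P(\theta_l)\|^2\ge\tfrac16\mathbb E\|p_k-p_l\|^2-\tfrac12\delta-\tfrac12\mathbb E\|p_l-P(\theta_l)\|^2.$$
Each pair $(p_l,\theta_l)$ occurs at most once as a predecessor, and at most once, with total weight one, as the start of an epoch. Over all epochs, these terms therefore add up to at least $\mathsf F/6-D^2-\mathsf E$. The terms $2V(x^*,\cdot)$ telescope to at most $3D^2$. Since $\Gamma_0=0$ and $\frac16-\frac1{16}\ge\frac1{10}$,
$$\Gamma_S+\frac{\mathsf F}{10}\le4D^2+2\mathsf V+\mathsf E\le7D^2+6\mathsf V.\tag{8}$$

For the call that produces $p_k$, we have $r^2\le2\|p_{k-1}-p_k\|^2+2\|p_k-P(\theta_k)\|^2$. Hence
$$\mathsf R\le2\mathsf F+2\mathsf E\le2\mathsf F+6D^2+8\mathsf V.$$
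By (4), $300\mathsf V\le\mathsf R+D^2$. So $292\mathsf V\le2\mathsf F+7D^2$, and $6\mathsf V\le\mathsf F/20+D^2$.

Substituting into (8) gives $\Gamma_S+\mathsf F/20\le8D^2$. The error bound follows from $C_S\ge K^2/(256L)$. We also get $\mathsf F\le160D^2$ and $\mathsf V\le\frac32D^2$, and hence $\mathsf R\le340D^2$. ∎

## C Proof of Theorem 1

*Proof.* Lemmas 2 and 6 verify the hypotheses of Lemma 8. Since $46\sqrt\kappa\le K\le48\sqrt\kappa$, the expected error is at most $\varepsilon$.

**IFO calls.** We have $T\le2N^{1/4}$. In one epoch, an agent makes at most $n+2Tn\pi\le n+2T^4/m\le33n$ calls in expectation. There are $S=\mathcal O(1+N^{-1/4}\sqrt\kappa)$ epochs.

**Communication.** The condition $1\le w\le\kappa$ implies $\beta\ge w^{-1/2}\ge\tau$. Hence $\beta\le\tau H\le2\beta$, and
$$J=\mathcal O(\sqrt w\ln(2w)),\qquad J/H=\mathcal O(\Lambda/\beta),\qquad HB=\mathcal O(\beta(K+\sqrt w))=\mathcal O(\beta K).$$
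The method needs one network sum for each $\nabla f(\tilde x)$, each $g_k$ and each $v_t$. Forecasts are computed locally from the common iterates. There are thus $S+K+KJ=\mathcal O(\sqrt{w\kappa}\ln(2w))$ sums, and Lemma 1 gives the bound.

**LMO rounds.** By Lemmas 6 and 8,
$$\sum_{\text{calls}}\mathbb EZ\le6\mathsf R+3D^2=\mathcal O(D^2).$$
We have $\rho^2=D^2/(8\Lambda w^2)$ and $\beta^3w^2\le K$. By Lemma 7, the expected total number of prefetches is
$$\mathcal O\big(K\Lambda/\beta+\beta^2w^2\Lambda\big)=\mathcal O(K\Lambda/\beta).$$
All queries of a prefetch are known when it starts, so it takes at most $\lceil5\Lambda\rceil\lceil HB/m\rceil$ LMO rounds. The expected cost of all prefetches is therefore
$$\mathcal O\Big(\frac{K\Lambda^2}\beta\Big(1+\frac{\beta K}m\Big)\Big)=\mathcal O\Big(\Lambda^2\Big(\sqrt\kappa+(w^2\kappa)^{1/3}+\frac\kappa m\Big)\Big).$$
The whole run has $KJB=\mathcal O(\kappa\Lambda)$ slots. By Lemma 5, the calls in step 3 of Algorithm 3 add $\mathcal O(\Lambda)$ rounds in expectation. ∎

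*Proof of Corollary 1.* For $w\le\kappa$, use Theorem 1. For $w>\kappa$, let $\psi$ equal $\frac12\|\cdot\|^2$ on $\mathcal X$ and $+\infty$ elsewhere. Then $V(p,\theta)$ is the error of $p$ in minimizing $\frac12\|\cdot-\theta\|^2$ over $\mathcal X$.

After $t\ge1$ classical Frank-Wolfe steps, this error is at most $2D^2/(t+2)$ (Jaggi, 2013, Theorem 1). Replace Mirror by $600K$ such steps at the root, followed by a broadcast. Then (4) holds with $\tilde p=p$, and Lemma 8 applies. The method uses $600K^2=\mathcal O(\kappa)$ LMO rounds and $\mathcal O(\sqrt\kappa)$ network sums. Its IFO cost is unchanged. ∎

## D Proof of Theorem 2

*Proof.* We may assume $Q\le\kappa$. It suffices to bound $Q$ below by each of the two terms separately.

**The instances.** Let $U$ be a positive integer, let $\nu=1/(100U)$, and let $0<r\le D/2$. Draw a uniformly random orthonormal system $u_1,\dots,u_{4U}$ in $\mathbb R^d$, where $d\ge8U$. For radii $0\le\nu_k\le\nu$, set
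$$\mathcal X=r\cdot\operatorname{conv}\bigcup_{k=1}^{4U}\{x:\|x-u_k\|\le\nu_k\},\qquad f_{i,j}(x)=\frac L2\|x\|^2,\qquad x_0=ru_1 .$$
The diameter is at most $2r\le D$, and
$$\sigma(y)=r\max_k\big(\langle y,u_k\rangle+\nu_k\|y\|\big),\qquad \mathbb E\,\sigma(\xi)\le r\Big(\sqrt{2\ln(4U)}+\sqrt d\max_k\nu_k\Big).\tag{9}$$
For $y\ne0$, the oracle returns $r(u_k+\nu_ky/\|y\|)$, where $k$ is the least maximizing index. For $y=0$, it returns $x_0$.

Call a point $x$ *uninformed* if there is a set $I$ of at most $U$ indices such that $|\langle x,u_k\rangle|\le\nu\|x\|$ for all $k\notin I$. We claim that every uninformed $x\in\mathcal X$ has error at least $Lr^2/(4U)$.

Write $x=r\sum_k\lambda_ku_k+x'$, where $\lambda$ is a probability vector and $\|x'\|\le r\nu$. Since $\|x\|\le2r$, we have $\lambda_k\le3\nu$ for $k\notin I$. Thus
$$\|x\|\ge r\Big(\frac{1-12U\nu}{\sqrt U}-\nu\Big)\ge\frac{0.87\,r}{\sqrt U}.$$
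The feasible point $\frac r{4U}\sum_ku_k$ has squared norm $r^2/(4U)$, and the claim follows.

Truncate the algorithm after $4Q$ LMO rounds, returning $x_0$ if it has not finished. By Markov's inequality, this changes the output with probability at most $1/4$. In both constructions below, the truncated output is uninformed with probability at least $3/4$. The original output is then uninformed with probability at least $1/2$, and averaging over the instances gives
$$\varepsilon\ge\frac{Lr^2}{8U}.\tag{10}$$

To prove the probability bound, we fix the algorithm's random seed. We also extend the algorithm measurably to answer sequences that no instance produces. We use the spherical cap estimate (Ball, 1997): a uniform unit vector $u$ in dimension $d'$ satisfies $\mathbb P(|\langle y,u\rangle|>a\|y\|)\le2e^{-d'a^2/2}$. Consequently, if $y$ is a function of a fixed subfamily of the system that excludes $u_k$, then
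$$\mathbb P\big(|\langle y,u_k\rangle|>a\|y\|\big)\le2e^{-da^2/4}.\tag{11}$$

**The width term.** Take
$$U=4Q+1,\quad \ell=\ln(32mU^2),\quad b=4\sqrt{\ell/d},\quad \nu_k=(4U-k)b,\quad r=\min\Big\{\frac D2,\frac{wD}{17U\sqrt\ell}\Big\}.$$
Choose $d$ so large that $4Ub\le\nu$. By (9), the width is at most $17rU\sqrt\ell\le wD$.

Consider a simulated run in which the oracle of round $t$ maximizes only over $k\le t+1$. Regard the output as a query of round $U$. Each query $y$ of round $t$ in this run is a function of $u_1,\dots,u_t$. By (11), with probability at least $1-8mU^2e^{-db^2/16}=3/4$, every query $y$ of every round $t$ satisfies
$$|\langle y,u_k\rangle|\le\tfrac b2\|y\|\qquad\text{for all }k>t .$$
On this event, for $k>t+1$,
$$\langle y,u_k\rangle+\nu_k\|y\|\le\big(\nu_{t+1}-\tfrac b2\big)\|y\|\le\langle y,u_{t+1}\rangle+\nu_{t+1}\|y\|.$$
By induction on $t$, the true run agrees with the simulated run. Its output is uninformed, with $I=\{1,\dots,U\}$.

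By (10), either $U\ge\kappa/32$ or $U^3\ge w^2\kappa/(2312\,\ell)$. Since $U\le5Q$ and $\ell=\mathcal O(\Lambda')$, we obtain
$$Q=\Omega\big(\min\{\kappa,(w^2\kappa/\Lambda')^{1/3}\}\big).$$

**The term $\kappa/m$.** Take
$$U=4mQ+1,\qquad \nu_k=0,\qquad r=\min\Big\{\frac D2,\frac{wD}{\sqrt{2\ln(4U)}}\Big\}.$$
Condition (2) again follows from (9). The truncated algorithm receives at most $U-1$ answers, each of the form $ru_k$.

For a fixed sequence $\iota\in\{1,\dots,4U\}^{U-1}$, let $x_\iota$ be its output when the answers are $ru_{\iota_1},ru_{\iota_2},\dots$, whatever the queries. The point $x_\iota$ depends only on $u_1$ and the vectors listed in $\iota$. By (11), all the points $x_\iota$ are uninformed with probability at least $1-2(4U)^Ue^{-d\nu^2/4}$. This is at least $3/4$ for large $d$.

The true truncated output is one of these points, so (10) holds. Since $U\le5mQ$ and $\ln(4U)=\mathcal O(\Lambda')$, we obtain
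$$Q=\Omega\Big(\frac\kappa m\min\Big\{1,\frac{w^2}{\Lambda'}\Big\}\Big).\qquad∎$$
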